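\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Uniform limit theorems under random dilution]
{Sharp thresholds for uniform limit theorems for randomly diluted
U-statistics of order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Terveer proved a Central Limit Theorem (CLT) for U-statistics of
order two in which each summand is kept independently with probability
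$p=p_n$, where $np\to\infty$. In this regime we determine when limit theorems
that hold uniformly over a countable, uniformly bounded class of centered
kernels pass from the complete statistic to the diluted one. The uniform CLT
does so for all such classes if and only if $1-p=o(n^{-1/2})$, and the uniform
law of large numbers if and only if $p=n^{-o(1)}$. For $p(1-p)=n^{-o(1)}$ we
also find, with its exact constant, the worst mean uniform error after
dilution among classes whose error before dilution is at most
$(1+o(1))n^{-1/2}$. For $p=1/2$ it is asymptotic to $1/(2\sqrt{\log n})$.
\end{abstract}

\maketitle

\section{Introduction}

Many estimators and tests average a kernel over all pairs of observations.
The CLT for these U-statistics goes back to Hoeffding \cite{Hoe48}. If the
kernel is selected by looking at the data, as in empirical risk minimization,
one needs limit theorems that hold uniformly over a class of kernels. Such
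theorems were developed in \cite{NP88} and \cite{AG93}, see also
\cite[Chapter 5]{dlPG99}. To save computation one often keeps only some of the
pairs \cite{Blom76}, for instance a random selection \cite{Jan84}. L\"owe and
Terveer \cite{LT20} keep each pair independently with probability $p=p_n$.
They give conditions for a CLT in the whole range $np\to\infty$, and they allow
the kernel and the distribution to change with $n$. Error bounds and
concentration inequalities for incomplete U-statistics can be found in
\cite{Leu24} and \cite{Ke26}.

Uniform results for incomplete U-statistics are available under assumptions on
the size or the geometry of the class. Cl\'emen\c{c}on, Colin and Bellet
\cite{CCB16} show that for bounded classes of finite VC dimension, $O(n)$
random pairs retain the usual learning rate. Chen and Kato \cite{CK19} treat
finite classes of growing cardinality, and Giraudo \cite{Gir24} treats kernels
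with values in a Hilbert space. If one deletes \emph{observations} at random,
no such assumption is needed, since what remains is again an i.i.d.\ sample.
More generally, the multiplier inequality of Han \cite{Han22} controls
degenerate U-processes with product weights $\xi_i\xi_j$ without any entropy
condition.

We ask whether the same is true when \emph{pairs} are deleted. Does the CLT of
\cite{LT20} hold uniformly over every class for which the complete statistic
obeys a uniform CLT? The answer is negative already for $p=1/2$. We find the
exact range of $p$ in which it is positive, and we measure the loss outside
this range. To our knowledge these thresholds and rates have not been
determined before.

We now fix the notation. Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on a
measurable space. For each $n\ge2$ let $Z_{ij}=Z_{ji}$, $1\le i<j\le n$, be
i.i.d.\ $Ber(p)$ variables, independent of the $X_i$. Here $p=p_n\in(0,1]$ and
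$q=1-p$. As in \cite{LT20}, \emph{we always assume $np\to\infty$}.

By a \emph{class} we mean a law $P$ together with a countable, uniformly
bounded family $\cH$ of real, symmetric, measurable kernels with
$\E h(X_1,X_2)=0$. Neither $P$ nor $\cH$ depends on $n$. A kernel is
\emph{degenerate} if $\E[h(X_1,X_2)\mid X_1]=0$. Put
\[
U_n(h)=\binom n2^{-1}\sum_{i<j\le n}h(X_i,X_j),\qquad
V_n(h)=\frac1p\binom n2^{-1}\sum_{i<j\le n}Z_{ij}h(X_i,X_j).
\]
Thus $pV_n$ is the statistic $\mathcal U_n$ of \cite{LT20}. We write
$\|T\|=\sup_{h\in\cH}|T(h)|$ and denote the mean uniform errors by
\[
\Delta_n=\E\|U_n\|\qquad\text{and}\qquad D_n=\E\|V_n\|.
\]
We call $\cH$ an \emph{LLN class} if $\Delta_n\to0$. We call it a \emph{CLT
class} if $\sqrt n\,U_n$ converges in distribution in $\ell^\infty(\cH)$, in
the sense of \cite{vdVW96}, to a tight Gaussian limit. The limit may be zero.
By bounded convergence every CLT class is an LLN class. In all our examples
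$P$ is the uniform distribution on $[0,1)$.

Our first two results are the following.

\begin{theorem}\label{thm:clt}
For a given sequence $(p_n)$ the following are equivalent:
\begin{enumerate}
\item[(a)] For every CLT class, $\sqrt n\,V_n$ converges in distribution in
$\ell^\infty(\cH)$.
\item[(b)] $\sqrt n\,(1-p)\to0$.
\end{enumerate}
Under (b) the limit is that of $\sqrt n\,U_n$. There is one CLT class of
kernels with values in $\{-1,0,1\}$ for which convergence fails whenever (b)
fails. For this class $\sqrt n\,\|V_n\|\to\infty$ in probability if
$\sqrt n\,(1-p)\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:lln}
For a given sequence $(p_n)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $D_n\to0$ for every LLN class.
\item[(b)] $D_n\to0$ for every CLT class.
\item[(c)] $\log(1/p)=o(\log n)$.
\end{enumerate}
\end{theorem}

For constant $p<1$, then, uniform consistency always survives, while the
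uniform CLT may not. To describe the loss, let $0<p<1$ and define
\[
K(p)=\frac{\log(q/p)}{q-p},\quad K(1/2)=2,\qquad
\rho_n=q\sqrt{\frac{K(p)}{2\log n}}.
\]
The quotient $K(p)/\log(1/(pq))$ is continuous and positive on $(0,1)$ and
tends to $1$ at both ends. Hence there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:K}
c_0\log\frac1{pq}\le K(p)\le \frac1{c_0}\log\frac1{pq}.
\end{equation}

\begin{theorem}\label{thm:exact}
Assume $0<p<1$ and $\log(1/(pq))=o(\log n)$.
\begin{enumerate}
\item[(i)] Every class satisfies
\[
\limsup_{n\to\infty}\frac{D_n}{\rho_n}\le\limsup_{k\to\infty}\sqrt k\,\Delta_k .
\]
\item[(ii)] There is a class with $\limsup_k\sqrt k\,\Delta_k=1$ and
$D_n/\rho_n\to1$.
\item[(iii)] For every sequence $\eps_n\to0$ in $(0,1]$ there is a CLT class
with $\sqrt k\,\Delta_k\to0$ and $D_n\ge(1-o(1))\eps_n\rho_n$.
\end{enumerate}
The classes in (ii) and (iii) may depend on the sequence $(p_n)$.
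\end{theorem}

For $p=1/2$ we have $\rho_n=1/(2\sqrt{\log n})$. Our last theorem shows that
the rate $n^{-1/2}$ is exactly the borderline for such a logarithmic collapse.

\begin{theorem}\label{thm:rates}
Assume $p\le1/2$, let $0<\alpha\le1$, and put
\[
r_n=\begin{cases}
\bigl(\log(1/p)/\log n\bigr)^{\alpha},&\alpha\le1/2,\\[2pt]
\min\bigl\{1,\;n^{1/2-\alpha}p^{-1/2}\bigr\},&\alpha>1/2.
\end{cases}
\]
Every class with $\Delta_k=O(k^{-\alpha})$ satisfies $D_n=O(r_n)$. There is
such a class, which may depend on $(p_n)$, with $\liminf_n D_n/r_n>0$.
\end{theorem}

For $\alpha\le 1/2$, the diluted statistic is therefore in the worst case only
as accurate as a complete one with about $\log n/\log(1/p)$ observations. This
is the order of the largest clique in the graph of retained pairs.

\begin{rem}\label{rem:nondeg}
Our examples consist of degenerate kernels, but the failure of the CLT does
not depend on this. Let $\cH$ be the class of Theorem \ref{thm:clt}. It will
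contain $0$ and satisfy $\sqrt k\,\Delta_k\to0$. Put $g(x,y)=x+y-1$ and
$\cH^*=\{g+h:h\in\cH\}$. Then $\cH^*$ is a CLT class, and all coordinates of
its limit equal the same $N(0,1/3)$ variable. Since
$V_n(h)=V_n(g+h)-V_n(g)$, the process $\sqrt n\,V_n$ does not converge in
$\ell^\infty(\cH^*)$ unless $\sqrt n\,q\to0$.

Yet every single kernel of $\cH^*$ satisfies conditions (C1)--(C4) of
\cite[Theorem 1.5]{LT20}. Indeed, in the notation of that paper
$\theta_n^2\ge np^2/12$. The truncation levels in (C2) and (C3) thus tend to
infinity, while the kernel is bounded. The expression in (C4) is
$O((np)^{-2})$. The one in (C1) is $O(1/n)$, because
$\E(\sum_jZ_{1j})^4=O((np)^4)$.
\end{rem}

Section \ref{sec:clt} turns families of matrices into classes of kernels and
proves Theorem \ref{thm:clt}. Section \ref{sec:comp} compares $V_n$ with
complete U-statistics of much smaller samples. The two tools are combined in
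Section \ref{sec:main} to prove Theorems \ref{thm:lln} and \ref{thm:exact}.
Section \ref{sec:rates} deals with Theorem \ref{thm:rates}. Two lemmas that do
not involve the $X_i$ are proved in the appendix.

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

All matrices below are symmetric, with zero diagonal and entries in $[-1,1]$.
For such an $n\times n$ matrix $A$ and $k\ge2$ let
\[
Q_k(A)=\max\Bigl\{\Bigl|\sum_{a<b}A_{ab}s_as_b\Bigr|:
s\in\{-1,0,1\}^n,\ \sum_a|s_a|\le k\Bigr\}.
\]
Note that $Q_k(A)\le k^2$, and that $Q_k(A)=Q_n(A)$ for $k\ge n$.

Our examples come from the next proposition. Building a counterexample from
finite blocks on very different scales is a familiar device in probability in
Banach spaces; compare the work of Ledoux and Talagrand \cite{LeT86} on
multipliers in the CLT.

\begin{prop}\label{prop:class}
For each $n\ge2$ let $\cA_n$ be a finite set of $n\times n$ matrices that
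contains $0$. Suppose $Q_k(A)\le\phi(k)$ for all $k,n\ge2$ and $A\in\cA_n$.
Then there is a class $\cH\ni0$ of degenerate kernels on $[0,1)^2$, whose
values are entries of these matrices up to sign, with the following
properties.
\begin{enumerate}
\item $\binom k2\Delta_k\le\phi(k)+k$ for all $k\ge2$.
\item For each $n\ge2$, with probability at least $1-1/n$, there is for every
$A\in\cA_n$ an $h\in\cH$ with $h(X_i,X_j)=A_{ij}$ for all $i<j\le n$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $n$ and put $m=m_n=(3n^4)^4$. Divide $[0,1)$ into $m$ intervals of equal
length, called cells. Let $\chi_c$ be $1$ on the left half of the $c$-th cell,
$-1$ on its right half, and $0$ elsewhere. Let $\cH^{(n)}$ be the finite set of
all kernels
\[
h(x,y)=\sum_{a\ne b}A_{ab}\,\sigma_a\sigma_b\,\chi_{c_a}(x)\chi_{c_b}(y),
\]
where $A\in\cA_n$, $\sigma\in\{-1,1\}^n$, and $c_1,\dots,c_n$ are distinct
cells. These kernels are symmetric and degenerate, and at each point at most
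one summand is non-zero. Put $\cH=\bigcup_{n\ge2}\cH^{(n)}$.

Let $F_{n,k}$ be the event that two of $X_1,\dots,X_k$ lie in the same one of
the $m_n$ cells. Then $\P(F_{n,k})\le\min\{1,k^2/m\}$. Outside $F_{n,n}$ we can
take for $c_a$ the cell of $X_a$ and set $\sigma_a=\chi_{c_a}(X_a)$. This proves
(2).

For (1) let $N_c=\sum_{i\le k}\chi_c(X_i)$. Different $\chi_c$ have disjoint
supports, so for $h$ as above
\[
\sum_{i<j\le k}h(X_i,X_j)=\sum_{a<b}A_{ab}(\sigma_aN_{c_a})(\sigma_bN_{c_b}).
\]
Outside $F_{n,k}$ all $N_c$ lie in $\{-1,0,1\}$ and at most $k$ of them are
non-zero, so this sum has modulus at most $\phi(k)$. In any case its modulus is
at most $n^2\max_cN_c^2$. Now
\[
\E\max_cN_c^4\le\sum_c\E N_c^4\le k+3k^2/m .
\]
By the Cauchy--Schwarz inequality and $\min\{1,x\}\le\sqrt x$,
\[
\E\bigl[\1_{F_{n,k}}\max_cN_c^2\bigr]
\le\min\Bigl\{1,\frac k{\sqrt m}\Bigr\}\Bigl(\sqrt k+\frac{2k}{\sqrt m}\Bigr)
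\le\frac{3k}{m^{1/4}}=\frac k{n^4}.
\]
Summing over $n$ gives
$\binom k2\Delta_k\le\phi(k)+k\sum_{n\ge2}n^{-2}\le\phi(k)+k$.
\end{proof}

We will choose $\cA_n$ so that it is likely to contain a matrix that is
correlated with $(Z_{ij})$. For this we need bounds on $Q_k$ for random
matrices. Let $\bar Z$ be the matrix with off-diagonal entries $Z_{ij}-p$, and
let $\ell_n=\log(n\log n)$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:matrix}
\begin{enumerate}
\item Let $0<p<1$. With probability at least $1-2(e^{2/\log n}-1)$,
\[
Q_k(\bar Z)\le k^{3/2}\sqrt{\frac{\ell_n}{2K(p)}}\qquad\text{for all }k\ge2.
\]
\item Let $1/2<\alpha\le1$, $C_\alpha=10/(2\alpha-1)$ and $b\ge1$. Let $W$ be a
random $n\times n$ matrix whose entries above the diagonal are independent and
centered, with $|W_{ij}|\le1$ and $\E W_{ij}^2\le b^2n^{1-2\alpha}$. With
probability at least $1-2/n$,
\[
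Q_k(W)\le C_\alpha b\,k^{2-\alpha}\qquad\text{for all }k\ge2.
\]
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:example}
For every $\alpha\in(1/2,1]$ there is a class $\cH_\alpha\ni0$ of degenerate
kernels with values in $\{-1,0,1\}$ and $\Delta_k=O(k^{-\alpha})$ such that the
following holds. For all $n\ge2$ and $0<p<1$, with
$\tau=\min\{p,q,n^{1-2\alpha}\}$,
\begin{equation}\label{eq:example}
\P\Bigl(\|V_n\|\ge\frac\tau{2p}\Bigr)\ge1-\frac3n-\frac4{\binom n2\tau}.
\end{equation}
In particular, $\cH_\alpha$ is a CLT class with limit zero.
\end{prop}

\begin{proof}
Let $\cA_n$ consist of all $n\times n$ matrices with entries in $\{-1,0,1\}$
and $Q_k(A)\le2C_\alpha k^{2-\alpha}$ for all $k$. Proposition
\ref{prop:class} yields a class $\cH_\alpha$ with $\Delta_k=O(k^{-\alpha})$.

Take i.i.d.\ uniform variables $\xi_{ij}$ on $[0,1]$, $i<j$, independent of
everything else, and set
\[
W_{ij}=Z_{ij}\1_{\{\xi_{ij}\le\tau/p\}}-(1-Z_{ij})\1_{\{\xi_{ij}\le\tau/q\}}.
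\]
These variables are independent and take each of the values $1$ and $-1$ with
probability $\tau$. Lemma \ref{lem:matrix}(2) with $b=2$ shows that
$W\in\cA_n$ with probability at least $1-2/n$. So with probability at least
$1-3/n$ some $h\in\cH_\alpha$ has $h(X_i,X_j)=W_{ij}$ for all $i<j\le n$. For
this kernel
\[
V_n(h)=\frac1p\binom n2^{-1}\#\{i<j:W_{ij}=1\}.
\]
The count on the right is binomial with parameters $\binom n2$ and $\tau$.
Chebyshev's inequality gives \eqref{eq:example}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
If all kernels are bounded by $C$, then
\[
\E\|V_n-U_n\|\le C\,\E|Z_{12}/p-1|=2Cq .
\]
Hence (b) implies (a) by Slutsky's lemma, and the limits agree.

For the converse take $\cH_{2/3}$. Its kernels are degenerate and bounded by
$1$, so for each of them
\[
n\,\E V_n(h)^2=\frac{n\,\E h^2(X_1,X_2)}{p\binom n2}\le\frac2{(n-1)p}\to0 .
\]
As the class is countable, the only possible limit in distribution of
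$\sqrt n\,V_n$ is zero. Convergence would therefore force
$\sqrt n\,\|V_n\|\to0$ in probability.

Suppose (b) fails. Then $q\ge c\,n^{-1/2}$ along a subsequence, for some
$c\in(0,1]$. Along this subsequence $n^2\tau\to\infty$ and
\[
\sqrt n\,\frac\tau p\ge\min\{\sqrt n\,q,\;n^{1/6}\}\ge c .
\]
By \eqref{eq:example}, $\P(\sqrt n\,\|V_n\|\ge c/2)\to1$ along the subsequence,
so $\sqrt n\,V_n$ does not converge. If $\sqrt n\,q\to\infty$, the same bounds
give $\sqrt n\,\|V_n\|\to\infty$ in probability.
\end{proof}

\section{A comparison with smaller complete U-statistics}\label{sec:comp}

Here we bound $V_n-U_n$ for an arbitrary class. The idea is to average the
complete U-statistics of all $k$-element subsamples, with weights that favor
those subsamples in which the proportion of retained pairs is $u$ rather than
$p$. For $0<p<1$, $u\in[0,1]$ and $\gamma\in(0,1]$ let
\[
R_\gamma(u,p)=\frac1\gamma
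\log\bigl(u^{1+\gamma}p^{-\gamma}+(1-u)^{1+\gamma}q^{-\gamma}\bigr).
\]
This is the R\'enyi divergence of order $1+\gamma$ of $Ber(u)$ from $Ber(p)$.
It is positive for $u\ne p$, by Jensen's inequality.

\begin{prop}\label{prop:comp}
Let all kernels of the class be bounded by $1$. Let $0<p<1$,
$u\in[0,1]\setminus\{p\}$, $\gamma\in(0,1]$ and $\eta\in(0,1)$. If an integer
$k\ge2$ satisfies
\begin{equation}\label{eq:k}
(k+1)R_\gamma(u,p)\le2(1-\eta)\log n\qquad\text{and}\qquad
k^2\le n^{\gamma\eta},
\end{equation}
then
\[
\E\|V_n-U_n\|\le\frac q{|u-p|}
\Bigl(\Delta_k+\Delta_n+\frac{2k}{\sqrt\gamma}\,n^{-\gamma\eta/2}\Bigr).
\]
\end{prop}

In what follows $e$ and $f$ denote two-element subsets of $\{1,\dots,n\}$, and
$S$ denotes a $k$-element subset. For $e=\{i,j\}$ write $Z_e=Z_{ij}$ and
$h_e=h(X_i,X_j)$. Define
\begin{align*}
\lambda_e&=\frac upZ_e+\frac{1-u}q(1-Z_e)=1+\frac{u-p}{pq}(Z_e-p),\\
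M_e&=\binom{n-2}{k-2}^{-1}\sum_{S\supseteq e}\ \prod_{f\subseteq S,\,f\ne e}
\lambda_f .
\end{align*}
Both are non-negative with mean $1$, and $M_e$ is independent of $\lambda_e$.
The following estimate is proved in the appendix.

\begin{lem}\label{lem:planted}
Under \eqref{eq:k} we have $\E|M_e-1|\le2k\gamma^{-1/2}n^{-\gamma\eta/2}$.
\end{lem}

The variable $M_e$ is the likelihood ratio of a random graph with a subgraph
of density $u$ planted around $e$. Lemma \ref{lem:planted} is thus a rooted,
quantitative form of the known fact that a planted subgraph below the entropy
threshold cannot be detected, see Arias-Castro and Verzelen \cite{AV14}.

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $U_S(h)=\binom k2^{-1}\sum_{e\subseteq S}h_e$ and
\[
T(h)=\binom nk^{-1}\sum_S\Bigl(\prod_{f\subseteq S}\lambda_f\Bigr)U_S(h).
\]
The products are non-negative, have mean $1$, and are independent of the $X_i$.
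Hence $\E\|T\|\le\Delta_k$. Since
$\binom nk\binom k2=\binom n2\binom{n-2}{k-2}$, exchanging the sums gives
\[
T(h)=\binom n2^{-1}\sum_e\lambda_eM_eh_e .
\]
On the other hand, the second expression for $\lambda_e$ shows that
\[
\binom n2^{-1}\sum_e\lambda_eh_e=U_n(h)+\frac{u-p}q\bigl(V_n(h)-U_n(h)\bigr).
\]
Subtracting these identities, we obtain
\[
\frac{|u-p|}q\,\|V_n-U_n\|\le\|T\|+\|U_n\|
+\binom n2^{-1}\sum_e\lambda_e|M_e-1| .
\]
Take expectations, use $\E[\lambda_e|M_e-1|]=\E|M_e-1|$, and apply Lemma
\ref{lem:planted}.
\end{proof}

The choice $u=1$ amounts to averaging over the cliques of retained pairs.

\begin{cor}\label{cor:clique}
Let all kernels of the class be bounded by $1$. If $2\le k\le n^{1/4}$ and
$(k+1)\log(1/p)\le\log n$, then
\[
D_n\le\Delta_k+2\Delta_n+2kn^{-1/4}.
\]
\end{cor}

\begin{proof}
For $p=1$ we have $D_n=\Delta_n$. Otherwise apply Proposition \ref{prop:comp}
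with $u=\gamma=1$ and $\eta=1/2$, noting that $R_1(1,p)=\log(1/p)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lln} and \ref{thm:exact}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
Assume (c) and take an LLN class. After scaling, its kernels are bounded by
$1$. For every fixed $k$, Corollary \ref{cor:clique} applies for all large $n$
and gives $\limsup_nD_n\le\Delta_k$. Letting $k\to\infty$ proves (a). Next, (a)
implies (b) because CLT classes are LLN classes.

If (c) fails, then $p\le n^{-\eps}$ along a subsequence, for some
$\eps\in(0,1]$. Take the CLT class $\cH_\alpha$ of Proposition
\ref{prop:example} with $\alpha=(1+\eps)/2$. Along the subsequence we
eventually have $\tau=p$, and \eqref{eq:example} gives
$\P(\|V_n\|\ge1/2)\to1$. So (b) fails.
\end{proof}

The remaining examples are all obtained from the following lemma.

\begin{lem}\label{lem:lower}
Let $\delta_n\in[0,1]$ and $\phi\ge0$ be such that
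\[
\P\bigl(\delta_nQ_k(\bar Z)\le\phi(k)\text{ for all }k\ge2\bigr)\to1
\qquad(n\to\infty).
\]
Then there is a class with $\binom k2\Delta_k\le\phi(k)+k$ for all $k\ge2$ and
$D_n\ge(1-o(1))\,q\,\delta_n$.
\end{lem}

\begin{proof}
Let $\cA_n$ consist of $0$ and of all $n\times n$ matrices with off-diagonal
entries in $\{\delta_nq,-\delta_np\}$ that satisfy $Q_k(A)\le\phi(k)$ for all
$k$. Take the class of Proposition \ref{prop:class}. With probability tending
to one, $\delta_n\bar Z\in\cA_n$ and some $h$ in the class has
$h(X_i,X_j)=\delta_n(Z_{ij}-p)$ for all $i<j\le n$. Then
\[
\|V_n\|\ge V_n(h)=q\,\delta_n\cdot\frac1p\binom n2^{-1}\sum_{i<j}Z_{ij}.
\]
The factor after $q\,\delta_n$ tends to $1$ in probability, since
$n^2p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:K} and the assumption, $K(p)$ is bounded away from zero,
$K(p)=o(\log n)$, and $\rho_n=n^{-o(1)}$.

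(i) We may assume that all kernels are bounded by $1$ and that
$c=\limsup_k\sqrt k\,\Delta_k$ is finite. It suffices to prove the bound along
subsequences on which $p_n$ converges to some $p_*\in[0,1]$.

Fix $\eta\in(0,1)$. We claim that there are $u\in[0,1]\setminus\{p_*\}$ and
$\gamma\in(0,1]$, not depending on $n$, such that $R_n=R_\gamma(u,p_n)$
satisfies
\begin{equation}\label{eq:choice}
\liminf_nR_n>0\qquad\text{and}\qquad
\limsup_n\frac{R_n}{K(p_n)(u-p_n)^2}\le1+\eta .
\end{equation}
If $p_*=0$, take $u=\gamma=1$. Then $R_n=\log(1/p_n)$ and the quotient tends to
$1$. If $p_*=1$, the same holds with $u=0$ and $R_n=\log(1/(1-p_n))$.

Now let $0<p_*<1$. For $0<u<1$,
\[
\lim_{\gamma\downarrow0}R_\gamma(u,p_*)=I(u):=
u\log\frac u{p_*}+(1-u)\log\frac{1-u}{1-p_*}.
\]
Moreover $I(u)/(u-p_*)^2\to K(p_*)$ as $u\to1-p_*$ with $u\ne p_*$. For
$p_*\ne1/2$ this follows by substitution, and for $p_*=1/2$ by Taylor's
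formula. So we can choose first $u\ne p_*$ and then $\gamma$ such that
\[
0<R_\gamma(u,p_*)\le(1+\eta)K(p_*)(u-p_*)^2 .
\]
Continuity in $p$ gives \eqref{eq:choice}.

Put
\[
k=\Bigl\lfloor\frac{2(1-\eta)\log n}{R_n}\Bigr\rfloor-1 .
\]
By \eqref{eq:choice} we have $R_n=o(\log n)$, so $k\to\infty$, and also
$k=O(\log n)$. Hence \eqref{eq:k} holds for large $n$. Both $\Delta_n$ and
$kn^{-\gamma\eta/2}$ are $o(k^{-1/2})$. Proposition \ref{prop:comp} and
\eqref{eq:choice} yield
\begin{align*}
\E\|V_n-U_n\|\le\frac{(c+o(1))\,q}{|u-p|\sqrt k}
&=(c+o(1))\,q\sqrt{\frac{R_n}{2(1-\eta)(u-p)^2\log n}}\\
&\le\Bigl(c\sqrt{\frac{1+\eta}{1-\eta}}+o(1)\Bigr)\rho_n .
\end{align*}
Finally, $D_n\le\E\|V_n-U_n\|+\Delta_n$ and $\Delta_n=O(n^{-1/2})=o(\rho_n)$.
Letting $\eta\downarrow0$ proves (i).

(ii) Let $\delta_n=\min\{1,\sqrt{K(p)/(2\ell_n)}\}$. Then $\delta_n\to0$ and
$q\,\delta_n/\rho_n\to1$. By Lemma \ref{lem:matrix}(1), with probability
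tending to one,
\begin{equation}\label{eq:half}
\delta_nQ_k(\bar Z)\le\tfrac12\min\{k,n\}^{3/2}\qquad\text{for all }k\ge2.
\end{equation}
Lemma \ref{lem:lower} with $\phi(k)=k^{3/2}/2$ gives a class with
\[
\limsup_k\sqrt k\,\Delta_k\le1\le\liminf_nD_n/\rho_n .
\]
Together with (i), this proves (ii).

(iii) By \eqref{eq:half}, Lemma \ref{lem:lower} applies to the sequence
$\eps_n\delta_n$ with
\[
\phi(k)=\tfrac12\sup_{n\ge2}\eps_n\min\{k,n\}^{3/2}.
\]
For every $N$ we have $\phi(k)\le N^{3/2}+k^{3/2}\sup_{n>N}\eps_n$. Thus
$\phi(k)=o(k^{3/2})$, and the resulting class has $\sqrt k\,\Delta_k\to0$. It is
a CLT class, and $D_n\ge(1-o(1))\eps_n\rho_n$.
\end{proof}

\begin{rem}
The class in (iii) is a union of finite sets $\cH^{(n)}$ whose kernels are
bounded by $\eps_n\delta_n\to0$. Listing its members as coordinates gives a
single bounded kernel with values in the separable Banach space of null
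sequences. So a Banach space version of the CLT of \cite{LT20}, assuming only
boundedness and the CLT for the complete statistic, is false even for $p=1/2$.
\end{rem}

\section{Other rates of convergence}\label{sec:rates}

For $\alpha>1/2$ we need a second upper bound. Its proof uses the argument
behind Littlewood's inequality for bilinear forms \cite{Lit30}.

\begin{prop}\label{prop:fast}
Let all kernels of the class be bounded by $1$, and put
$\Gamma_n=\max_{2\le k\le n}\binom k2\Delta_k$. Then
\[
\E\|V_n-U_n\|\le\frac{48\,\Gamma_n+3n}{(n-1)\sqrt{np}} .
\]
\end{prop}

\begin{proof}
By monotone convergence we may assume that $\cH$ is finite. Let $\hat h$ be the
first element of $\cH\cup(-\cH)$, in some fixed order, that maximizes
$V_n(h)-U_n(h)$. Put $A_{ij}=\E[\hat h(X_i,X_j)\mid\bar Z]$ for $i\ne j$, and
$A_{ii}=0$. Then $|A_{ij}|\le1$ and
\begin{equation}\label{eq:dual}
p\,n(n-1)\,\E\|V_n-U_n\|=\E\sum_{i,j}\bar Z_{ij}A_{ij}.
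\end{equation}
For $S\subseteq\{1,\dots,n\}$ of any size, let $A(S)$ be the sum of $A_{ij}$
over $i<j$ in $S$. As $\bar Z$ is independent of the $X_i$,
\[
|A(S)|\le\E\sup_{h\in\cH}\Bigl|\sum_{e\subseteq S}h_e\Bigr|\le\Gamma_n .
\]
For any two sets $S,S'$ we have
\[
\sum_{i\in S,\,j\in S'}A_{ij}
=A(S\cup S')+A(S\cap S')-A(S\setminus S')-A(S'\setminus S).
\]
Splitting according to signs, we get
$\sum_{i,j}s_iA_{ij}t_j\le16\,\Gamma_n$ for all $s,t\in\{-1,1\}^n$. Hence
$\sum_i|\sum_jA_{ij}t_j|\le16\,\Gamma_n$. We average over uniform $t$ and use
Khintchine's inequality $\E|\sum_ja_jt_j|\ge(\sum_ja_j^2/3)^{1/2}$. This gives
\begin{equation}\label{eq:rows}
\sum_i\Bigl(\sum_jA_{ij}^2\Bigr)^{1/2}\le16\sqrt3\,\Gamma_n .
\end{equation}

Let $d_i=\sum_{j\ne i}Z_{ij}$. If $d_i\le2np$, then
$\sum_j\bar Z_{ij}^2\le d_i+np^2\le3np$. By the Cauchy--Schwarz inequality and
\eqref{eq:rows}, these rows together contribute at most
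$48\sqrt{np}\,\Gamma_n$ to \eqref{eq:dual}. If $d_i>2np$, then
$\sum_j|\bar Z_{ij}|\le d_i+np\le3(d_i-np)$. Since
$\E(d_i-np)^+\le\sqrt{np}$, those rows contribute at most $3n\sqrt{np}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For the upper bounds we may assume that all kernels are bounded by $1$.

First let $\alpha\le1/2$ and put $\kappa=\log n/\log(1/p)$, so that
$r_n=\kappa^{-\alpha}$. For large $n$ we have $1\le\kappa\le\log_2n$. If
$\kappa<3$, then $D_n\le1\le3r_n$. Otherwise apply Corollary \ref{cor:clique}
with $k=\lfloor\kappa\rfloor-1\ge\max\{2,\kappa/3\}$. It gives
\[
D_n=O\bigl(\kappa^{-\alpha}+n^{-\alpha}+n^{-1/4}\log n\bigr)=O(r_n).
\]
By Lemma \ref{lem:matrix}(1) and \eqref{eq:K}, there is an absolute constant
$C\ge1$ such that, with probability tending to one,
\[
Q_k(\bar Z)\le Ck^2\min\{1,(\kappa/k)^{1/2}\}\le C\kappa^\alpha k^{2-\alpha}
\qquad\text{for all }k\ge2 .
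\]
Lemma \ref{lem:lower} with $\delta_n=\min\{1,r_n\}$ and
$\phi(k)=Ck^{2-\alpha}$ gives the required class, since $q\ge1/2$.

Now let $\alpha>1/2$. Then $\Gamma_n=O(n^{2-\alpha})$, so Proposition
\ref{prop:fast} gives $D_n=O(n^{1/2-\alpha}p^{-1/2})$. Together with $D_n\le1$
this is the upper bound. For the lower bound, Lemma \ref{lem:matrix}(2) applies
to $W=\bar Z$ with $b=1/r_n$, because $b^2n^{1-2\alpha}\ge p$. Lemma
\ref{lem:lower} with $\delta_n=r_n$ and $\phi(k)=C_\alpha k^{2-\alpha}$ gives
the required class.
\end{proof}

\appendix
\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Both bounds increase with $k$. It is therefore enough to consider
$2\le k\le n$ and the $\binom nk2^k$ vectors $s$ with exactly $k$ non-zero
coordinates. For each of them the sum in the definition of $Q_k$ has at most
$k^2/2$ independent terms. Call this sum $Y$.

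(1) The inequality of Kearns and Saul \cite{KS98}, for which a proof is given
in \cite{BK13}, states that
\[
\E e^{t(Z_{12}-p)}\le\exp\Bigl(\frac{t^2}{4K(p)}\Bigr)
\qquad\text{for all }t\in\R .
\]
Chernoff's bound gives $\P(|Y|>t)\le2\exp(-2K(p)t^2/k^2)$. For
$t=k^{3/2}\sqrt{\ell_n/(2K(p))}$ the right side is $2(n\log n)^{-k}$. So the
probability of a violation is at most
\[
2\sum_{k\ge2}\frac{(2n)^k}{k!}(n\log n)^{-k}\le2(e^{2/\log n}-1).
\]

(2) We use the following consequence of Bennett's inequality
\cite[Theorem 2.9]{BLM13} and of $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$. If $Y$
is a sum of independent centered variables of modulus at most $1$, and
$\E Y^2\le v$, then
\[
\P(|Y|>t)\le2\exp\Bigl(-\frac t2\log\Bigl(1+\frac tv\Bigr)\Bigr).
\]
Take $v=k^2b^2n^{1-2\alpha}$ and $t=C_\alpha bk^{2-\alpha}$. Put $z=n/k\ge1$ and
$y=bk^{1-\alpha}\ge1$. Then $t=C_\alpha ky$ and
$t/v=C_\alpha z^{2\alpha-1}/y\ge z^{2\alpha-1}/y$. By Bernoulli's inequality and
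$0<2\alpha-1\le1$,
\[
\Bigl(1+\frac{z^{2\alpha-1}}y\Bigr)^y\ge1+z^{2\alpha-1}\ge(1+z)^{2\alpha-1}.
\]
Since $C_\alpha(2\alpha-1)=10$, this yields $\P(|Y|>t)\le2(1+z)^{-5k}$. Moreover
$\binom nk2^k\le(2ez)^k\le(1+z)^{3k}$. So the probability of a violation is at
most
\[
2\sum_{k=2}^n\Bigl(1+\frac nk\Bigr)^{-2k}\le\frac{2n}{(1+n)^2}\le\frac2n .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:planted}]
Let $e=\{n-1,n\}$, $M=M_e$ and $R=R_\gamma(u,p)$. For
$B\subseteq\{1,\dots,n-2\}$ put
\[
\Lambda_B=\prod_{f\subseteq B\cup e,\ f\ne e}\lambda_f .
\]
If $|B|=j$, this product has $j(j+3)/2$ factors. The variable $M$ is the
average of $\Lambda_B$ over all $B$ with $|B|=k-2$.

Let $B_0=\{1,\dots,k-2\}$, and let $\P^*$ have density $\Lambda_{B_0}$ with
respect to $\P$. Under $\P^*$ the $Z_f$ are still independent. Those occurring
in $\Lambda_{B_0}$ are $Ber(u)$, and the others are $Ber(p)$. We have $M>0$
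almost surely under $\P^*$, and by symmetry
\[
\E[M\log M]=\E^*[\log M].
\]

Let $\cG$ be generated by the $Z_f$ with $f\subseteq B_0\cup e$. Then
$\E^*[\Lambda_B\mid\cG]=\Lambda_{B\cap B_0}$. For $J\subseteq B_0$, the
proportion of the sets $B$ of size $k-2$ that contain $J$ is at most
$(k/n)^{|J|}$. Therefore
\[
\E^*[M\mid\cG]\le1+\sum_{\emptyset\ne J\subseteq B_0}
\Bigl(\frac kn\Bigr)^{|J|}\Lambda_J .
\]
For $x_J\ge0$ we have $(1+\sum x_J)^\gamma\le1+\sum x_J^\gamma$, and hence
$\log(1+\sum x_J)\le\gamma^{-1}\sum x_J^\gamma$. Each factor $\lambda_f$ of
$\Lambda_{B_0}$ satisfies $\E^*\lambda_f^\gamma=\exp(\gamma R)$. Jensen's
inequality, applied conditionally on $\cG$, now gives
\[
\E[M\log M]\le\frac1\gamma\sum_{j=1}^{k-2}\binom{k-2}j
\Bigl(\frac kn\Bigr)^{\gamma j}\exp\Bigl(\gamma R\,\frac{j(j+3)}2\Bigr).
\]
Here $j+3\le k+1$, so by \eqref{eq:k} the exponential is at most
$n^{\gamma(1-\eta)j}$. Using the second part of \eqref{eq:k} as well, we obtain
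\[
\E[M\log M]\le\frac1\gamma\sum_{j\ge1}\frac{(k^2n^{-\gamma\eta})^j}{j!}
\le\frac2\gamma\,k^2n^{-\gamma\eta}.
\]
Pinsker's inequality \cite[Theorem 4.19]{BLM13} states that
$(\E|M-1|)^2\le2\,\E[M\log M]$ for every probability density $M$. The lemma
follows.
\end{proof}

\end{document}
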